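# Consistency Constraints Are Minimax Optimal for Distributed Predictive Control of Reversible Subsystems with Coupled State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much cost is necessarily lost when dynamically decoupled systems with pairwise, possibly non-convex, coupled state constraints are controlled with delayed information. The subsystems are undisturbed and can stop and reverse. Computation and message sizes are unrestricted. The benchmark is the best centralized trajectory that remains safe when neighbors drift apart by one time-step. For every connected coupling graph and every pattern of communication latencies, we prove that the best worst-case ratio of expected cost to this benchmark equals the value of a scheduling problem that contains no dynamics, costs or constraint functions. A predictive scheme with randomly scheduled consistency constraints attains this value and needs no initially feasible trajectory. For neighbor-to-neighbor communication, we express the value on every graph, up to absolute constants, through random partitions. For faster communication on planar graphs and grids of fixed dimension, we find its leading term in three regimes. For instance, latency logarithmic in the distance gives $(2+o(1))\log^* D$, where $D$ is the diameter. A chain of identical rigid bodies exhibits the same orders of growth.

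## I. INTRODUCTION

Coupled state constraints are a central difficulty in distributed model predictive control (DMPC), since a subsystem must commit to an input before it knows what distant subsystems need. Sequential schemes let neighbors optimize in turn [1], [2]. Schemes with consistency constraints let them optimize in parallel, each promising to stay close to a reference [3]. Wiltz, Chen and Dimarogonas [4], [5] showed how the references can be improved online, even under non-convex constraints. Recent contract-based schemes carry such promises over to changing networks and to connectivity maintenance [6], [7].

These methods guarantee recursive feasibility once they have been initialized feasibly. The simulations in [4] show a loss of performance whose size depends on how the references are updated. It is not known how much of such a loss is due to consistency constraints and how much is unavoidable. Performance bounds are available for convex problems solved iteratively [8], for schemes that solve a network-wide problem in every step [9], and for unconstrained linear-quadratic networks [10]. For non-convex constraints, synchronizing local plans yields feasibility under a suitable coupling topology [11]. To our knowledge, no earlier result identifies the best performance that a given network permits under non-convex coupled constraints.

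In this paper, we identify it exactly for undisturbed subsystems that can stop and reverse, such as the robots in [4]. We compare the expected closed-loop cost with the best centralized trajectory that tolerates a delay of one step between neighbors. The *price of decentralization* is the smallest worst-case ratio achieved by any randomized controller that respects the communication latencies. We prove the following.

- On every connected graph and for all latencies, the price equals the value of a model-free scheduling problem, and consistency constraints attain it (Theorem 3). Iterating, negotiating or adapting to the data cannot improve the worst case.
- For neighbor-to-neighbor communication, the price is equivalent on every graph to an explicit partition parameter (Theorem 5).
- On planar graphs and grids of fixed dimension, we find the leading term of the price, including its constant, for three faster communication architectures (Theorem 6).

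The results concern information only. Our local problems are non-convex, and the last of them involves the whole network.

Several ingredients have precedents. Competitive ratios for control design with limited information appear in [12]. Our information model extends the one in [13], which is used for reconfiguration problems in [14]. Joint optimization by temporary groups is the idea of coalitional control [15]. Executing a common plan with individual progress variables, and plans that tolerate delays, are known from multi-robot coordination [16], [17]. We also use the minimax argument of [18] and padded random partitions [19]–[21].

Section II states the problem. Section III presents the scheme, proves its optimality and evaluates the price. Section IV treats the rigid-body chain, and Section V concludes.

*Notation.* We write $\mathbb N=\{0,1,\dots\}$. The graph distance is $\operatorname{dist}$. The number of times that $\log_2$ must be applied to $D$ to obtain at most $1$ is $\log^*D$. A $\mathcal K_\infty$ function is continuous, strictly increasing, unbounded and zero at zero.

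## II. Problem Formulation

### A. System Dynamics and Constraints

Subsystems $i\in\mathcal V$, with $n=|\mathcal V|\ge2$, evolve according to
$$x_i[k+1]=f_i(x_i[k],u_i[k]),\qquad x_i[0]=x_{0,i}. \tag{1}$$
A trajectory is *feasible* if it satisfies (1) and, at all times,
$$x_i\in\mathcal X_i,\qquad u_i\in\mathcal U_i,\qquad c_{ij}(x_i,x_j)\le\mathbf 0\quad (j\in\mathcal N_i). \tag{2}$$
Here $\mathcal N_i$ is the set of neighbors of $i$, and $c_{ij}(x_i,x_j)=c_{ji}(x_j,x_i)$. The initial state satisfies the state constraints. The cost is
$$J=\sum_{i\in\mathcal V}\sum_{k=0}^\infty\big(q_i(x_i[k])+p_i(u_i[k])\big).$$
The sets $\mathcal X_i$ are closed and the sets $\mathcal U_i$ are compact, in Euclidean spaces of any dimension. The functions $f_i$, $c_{ij}$, $q_i:\mathcal X_i\to\mathbb R_{\ge0}$ and $p_i:\mathcal U_i\to\mathbb R_{\ge0}$ are continuous. No convexity is assumed.

**Assumption 1.** For every $i\in\mathcal V$:

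- (A1.1) $0\in\mathcal U_i$, $f_i(x,0)=x$ and $p_i(0)=0$.
- (A1.2) $\mathcal U_i=-\mathcal U_i$, $f_i(f_i(x,u),-u)=x$ and $p_i(-u)=p_i(u)$.
- (A1.3) There are a target $\xi_i\in\mathcal X_i$ and $\gamma_i\in\mathcal K_\infty$ with $q_i(\xi_i)=0$ and $q_i(x)\ge\gamma_i(\|x-\xi_i\|)$.

This holds for the exact zero-order-hold discretization of a driftless system $\dot x=G(x)u$ with a symmetric input set containing $0$ and a positive-definite quadratic cost.

### B. Network Topology

The neighbor relation defines a connected undirected graph $\mathcal G$ of diameter $D$. The *latency* $\delta(j,i)\in\mathbb N$ is the first time-step at which information from $j$ can have reached $i$. It is arbitrary, except that $\delta(i,i)=0$ and $T:=\max_{i,j}\delta(j,i)\ge1$. One neighbor-to-neighbor exchange per step gives $\delta=\operatorname{dist}$, and $r$ exchanges give $\delta=\lceil\operatorname{dist}/r\rceil$.

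The *data* of subsystem $i$ are $x_{0,i}$ and its model $(f_i,\mathcal X_i,\mathcal U_i,q_i,p_i,c_{ij})$. A *distributed controller* chooses $u_i[k]$ as a function of a shared random seed and of the data of all $j$ with $\delta(j,i)\le k$. The seed is independent of the data, and the controller may depend on $\mathcal G$ and $\delta$. This covers every message-passing algorithm that obeys the latencies.

### C. Control Objective

A feasible trajectory with states $z$ and inputs $v$ is *delay-tolerant* if
$$c_{ij}(z_i[\kappa],z_j[\kappa'])\le\mathbf 0\qquad\text{whenever } j\in\mathcal N_i,\ |\kappa-\kappa'|\le1. \tag{3}$$
This is the counterpart of the margin required of the initial trajectories in [4]. If $c_{ij}\le-\varepsilon\mathbf 1$ along the trajectory and each component of $c_{ij}$ is $L$-Lipschitz, then (3) holds as soon as every step has length at most $\varepsilon/L$.

Let $J^\circ$ be the infimal cost of feasible trajectories and $J^*$ that of delay-tolerant ones. A distributed controller is *$\rho$-competitive* if, for all data satisfying Assumption 1 and $J^*<\infty$, its trajectory is almost surely feasible and $\mathbb E J\le\rho J^*$. The *price of decentralization* $\Pi(\mathcal G,\delta)$ is the infimum of all such $\rho$.

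## III. Main Results

### A. Schedules and Local Optimization Problems

A *clock field* is a map $\tau:\mathcal V\times\mathbb N\to\mathbb N$ with
$$\tau_i[0]=0,\qquad|\tau_i[k+1]-\tau_i[k]|\le1,\qquad|\tau_i[k]-\tau_j[k]|\le1\quad(j\in\mathcal N_i). \tag{4}$$
A point $(i,k)$ is a *pin* if $\tau_i[k]=0$, and is *active* otherwise. The points adjacent to $(i,k)$ are $(i,k\pm1)$ and $(j,k)$ for $j\in\mathcal N_i$. A *coalition* is a connected component of the active points. Its *scope* $S(C)$ consists of all subsystems that occur in $C$ at any time, together with their neighbors. The field is *admissible* if every coalition $C$ satisfies
$$\delta(j,i)<k\qquad\text{for all }(i,k)\in C,\ j\in S(C). \tag{5}$$

We count the visits to level $\kappa$ and the crossings between levels $\kappa$ and $\kappa+1$:
$$A_i^\kappa=\#\{k:\tau_i[k]=\kappa\},\qquad B_i^\kappa=\#\big\{k:\{\tau_i[k],\tau_i[k+1]\}=\{\kappa,\kappa+1\}\big\}.$$
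A *schedule* is a probability distribution on admissible fields. The scheduling problem is
$$\Phi(\mathcal G,\delta)=\inf_{\text{schedules}}\ \sup_{i,\kappa}\ \max\{\mathbb EA_i^\kappa,\ \mathbb EB_i^\kappa\}. \tag{6}$$
Let $\Phi_H$ be the same value for fields on the window $0\le k\le H$. Coalitions are then formed inside the window, and the counts $A_i^{\kappa,H}$, $B_i^{\kappa,H}$ include only $k<H$. Each $\Phi_H$ is the value of a finite linear program.

**Lemma 1.** The infimum in (6) is attained, and $\Phi=\sup_H\Phi_H\le T+1$.

*Proof.* The field $\tau_i[k]=\max\{k-T,0\}$ is admissible, and all its counts are at most $T+1$.

Restricting an admissible field to a window keeps it admissible. Conversely, extend an admissible window field by $\tau_i[k]=\max\{\tau_i[H]-(k-H),0\}$ for $k>H$. Replacing $k$ by $\min\{k,H\}$ maps active paths to active paths. The extension therefore merges no coalitions and enlarges no scope, so it is admissible. Hence $\Phi_H$ is the minimum over schedules of the largest truncated expected count, which we call $F_H$.

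A violation of (4) or (5) is witnessed by finitely many entries. Thus the admissible fields form a closed subset of the compact space $\prod_{i,k}\{0,\dots,k\}$, and the schedules form a weakly compact set. The functions $F_H$ are continuous on it and increase to the objective of (6). The sets $\{F_H\le\sup_{H'}\Phi_{H'}\}$ are nonempty, compact and nested. A schedule in their intersection has objective at most $\sup_H\Phi_H\le\Phi$. ∎

Given an admissible field, we impose the *consistency constraints*
$$x_i[k]=x_{0,i}\qquad\text{at every pin }(i,k). \tag{7}$$
In the terminology of [4], the reference is the initial state, and the consistency set is $\{0\}$ at pins and the whole space elsewhere.

The step of subsystem $i$ from $k$ to $k+1$ *belongs* to a coalition $C$ if $(i,k)\in C$ or $(i,k+1)\in C$. The local optimization problem of $C$ is
$$\min\ \sum_{\text{steps }(i,k)\text{ belonging to }C}\big(q_i(x_i[k])+p_i(u_i[k])\big). \tag{8}$$
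It is subject to (7), to the dynamics and input constraints on these steps, and to the state and coupled constraints at the points of $C$. It involves only the data of $S(C)$.

### B. Distributed Control Algorithm

The algorithm consists of an offline part 1 and an online part 2.

1.1. Choose an optimal schedule for $(\mathcal G,\delta)$.

1.2. Draw a field from it and store its pins in all subsystems.

2.1. At time $k$, every subsystem forwards the data it has received.

2.2. If its current step belongs to a coalition $C$, subsystem $i$ applies its input from the lexicographically smallest minimizer of (8). Otherwise it applies $u_i[k]=0$.

Different coalitions optimize in parallel. Since $\mathbb EA_i^0<\infty$, the set of pins is almost surely finite. It therefore takes countably many values, and no measurability question arises. Let $K$ be the last time at which a pin occurs.

### C. Guarantees and Optimality of the Algorithm

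**Lemma 2.** Under Assumption 1, the algorithm is a distributed controller, and all its local problems are feasible. Its trajectory minimizes $J$ among the feasible trajectories that satisfy (7). Moreover, $J\le(K+1)J^\circ$, and $x[k]\to\xi$ whenever $J^\circ<\infty$.

*Proof.* Zero inputs are feasible for (8). The feasible inputs form a closed subset of a countable product of compact sets, and the objective is lower semicontinuous. Hence the minimizers form a nonempty compact set, which has a lexicographically smallest element.

If the step of $i$ at time $k$ belongs to $C$, then (5) gives $\delta(j,i)\le k$ for all $j\in S(C)$. So $i$ can solve (8) in time, and all members obtain the same solution.

Every step belongs to at most one coalition, and zero input is optimal on a step between two pins. The two arguments of a coupled constraint never lie in different coalitions. Thus the centralized problem with the additional constraints (7) separates into the problems (8). This proves feasibility and minimality.

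Resting until time $K$ and then following any feasible trajectory satisfies (7). Since $\sum_iq_i(x_{0,i})\le J^\circ$, we get $J\le(K+1)J^\circ$. A finite cost implies convergence by (A1.3). ∎

The lemma also gives $\gamma_i(\|x_i[k]-\xi_i\|)\le(K+1)J^\circ$. For each draw, the target is therefore stable whenever $J^\circ\to0$ as $x_0\to\xi$.

**Theorem 3.** For every connected graph $\mathcal G$ and all latencies $\delta$,
$$\Pi(\mathcal G,\delta)=\Phi(\mathcal G,\delta),$$
and the algorithm is $\Phi$-competitive. The lower bound holds even if all models are known to all subsystems and only the initial states are private. It also holds if each subsystem is handed its part of some delay-tolerant trajectory to the target, of unspecified cost.

*Proof.* We first bound the cost of the algorithm, and then that of an arbitrary controller.

*Upper bound.* Let $(z,v)$ be delay-tolerant with finite cost $J(z,v)$. Consider the candidate
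$$x_i[k]=z_i[\tau_i[k]].$$
Its input is $v_i[\kappa]$ when the clock rises from $\kappa$ to $\kappa+1$, $-v_i[\kappa]$ when it falls from $\kappa+1$ to $\kappa$, and $0$ when it rests. By Assumption 1, this obeys the dynamics and the local constraints. The coupled constraints follow from (3) and (4), and (7) holds because $z_i[0]=x_{0,i}$. Lemma 2 yields
$$J\le\sum_{i,\kappa}\big(A_i^\kappa\,q_i(z_i[\kappa])+B_i^\kappa\,p_i(v_i[\kappa])\big).$$
The schedule does not depend on $(z,v)$, so $\mathbb EJ\le\Phi\,J(z,v)$. Taking the infimum gives $\mathbb EJ\le\Phi J^*$.

*Lower bound: the model.* Fix integers $H,\nu\ge1$ and $\varepsilon>0$. By the minimax theorem for finite games, there are weights $a_i^\kappa,b_i^\kappa\ge0$, for $0\le\kappa<H$, with total sum $1$ such that
$$\sum_{i,\kappa}\big(a_i^\kappa A_i^{\kappa,H}+b_i^\kappa B_i^{\kappa,H}\big)\ge\Phi_H \tag{9}$$
for every admissible window field. Set $a_i^H=b_i^H=0$.

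A *secret* is a number $g\in\{1,\dots,\nu\}$. A *label* is a vector $y\in\{1,\dots,\nu\}^{\mathcal V}$ or the symbol $\star$. Each subsystem has the states

- $(g,0)$, at level $0$;
- $(g,\kappa,y)$, at level $\kappa\in\{1,\dots,H\}$;
- the target $\xi$, at level $H+1$.

It may rest or make one of the moves
$$(g,0)\leftrightarrow(g,1,y),\qquad(g,\kappa,y)\leftrightarrow(g,\kappa+1,y),\qquad(g,H,y)\leftrightarrow\xi.$$
To put this in the form (1), let $\mathcal X_i$ consist of distinct coordinate vectors, one for each state. Let $f_i(x,u)=x+u$, and let $\mathcal U_i$ consist of $0$ and the difference vectors of the moves. Then $x+u\in\mathcal X_i$ exactly when $u=0$ or $u$ is a move starting at $x$.

The coupled constraint of neighbors $i,j$ requires three things:

1. Their levels differ by at most $1$.
2. If both carry a label, the labels are equal.
3. If one carries a label $y\ne\star$ and neither is at $\xi$, then $y_i$ is the secret of $i$ and $y_j$ is the secret of $j$.

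A move between levels $\kappa$ and $\kappa+1$ has input cost $b_i^\kappa$. States with label $\star$ cost $\Phi_H+1$, the target costs $0$, and all other states at level $\kappa$ cost $a_i^\kappa+\varepsilon$. All sets are finite, so the regularity conditions and Assumption 1 hold.

Let $x_{0,i}=(g_i,0)$ with independent uniform secrets $g_i$. Rising by one level per step with the label $y=(g_j)_{j\in\mathcal V}$ is delay-tolerant. Hence
$$J^*\le1+n(H+1)\varepsilon. \tag{10}$$
Rising with the label $\star$ is delay-tolerant too. This is the trajectory that we hand to the subsystems, and its $i$-th part depends only on $g_i$.

*Lower bound: the cost.* Consider any $\rho$-competitive controller, and let $\tau_i[k]$ be the level of $x_i[k]$ for $k\le H$. This field satisfies (4), and no subsystem reaches $\xi$ in the window.

Call a triple $(i,j,k)$ with $1\le k\le H$ and $\delta(j,i)\ge k$ a *lucky guess* if $x_i[k]$ carries a label $y\neq\star$ with $y_j=g_j$. For such indices, $x_i[k]$ is independent of $g_j$. Hence a lucky guess occurs with probability at most $n^2H/\nu$.

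Suppose that none occurs. If the label $\star$ is used in the window, then $J\ge\Phi_H$. Otherwise, consider a coalition $C$ of $\tau$. All its points carry the same label $y$, by the form of the moves and by requirement 2. Requirement 3 gives $y_j=g_j$ for every $j\in S(C)$. Since there is no lucky guess, (5) holds. So $\tau$ is admissible, and (9) again gives $J\ge\Phi_H$.

Averaging over the secrets and the seed, and using (10), we obtain
$$\rho\,\big(1+n(H+1)\varepsilon\big)\ge(1-n^2H/\nu)\,\Phi_H.$$
Let $\nu\to\infty$ and $\varepsilon\to0$, and apply Lemma 1. ∎

*Remark 1.* The proof is unchanged if the tolerance $1$ between neighbors is replaced by any $w\in\mathbb N$ in (3), in the last condition of (4), and in requirement 1. For $w=0$ all clocks coincide, and (5) forces them to rest until time $T$. The price relative to $J^\circ$ is thus exactly $T+1$, which is attained by waiting for all data. Some tolerance is therefore necessary for any gain over waiting.

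### D. Determination of Schedules

The linear programs behind (6) are large, so we now construct explicit schedules. The *latency diameter* of a set is the largest value of $\delta$ between its elements. For a partition $P$ of $\mathcal V$, call a node a *boundary node* if it has a neighbor in another block. The *depth* $d_i(P)$ is the distance from $i$ to the nearest boundary node, or $\infty$ if there is none.

**Lemma 4.** Let $0\le t_1<\dots<t_M$ be integers with $t_M\ge T$. For $m<M$, let $P_m$ be a random partition whose blocks have latency diameter at most $t_m$. Then
$$\Pi\le t_1+2M-1+8\Gamma,\qquad\Gamma:=\sup_{i\in\mathcal V,\,d\in\mathbb N}\frac1{d+1}\sum_{m<M}t_{m+1}\,\mathbb P\big(d_i(P_m)\le d\big).$$

*Proof.* Draw $\theta$ uniformly from $[\frac12,1]$, independently of the partitions, and put $h_i^m=\lfloor\theta\,d_i(P_m)\rfloor$. Define
$$\tau_i[k]=\begin{cases}0,&k\le t_1,\\ \min\{k-t_m,\ t_{m+1}-k,\ h_i^m\},&t_m\le k\le t_{m+1},\\ k-t_M,&k\ge t_M.\end{cases}$$
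The depths of neighbors differ by at most $1$, so (4) holds. Boundary nodes are pinned throughout stage $m$. A coalition of this stage therefore has its scope in one block and is active only after time $t_m$. The last coalition is active only after time $T$. Thus (5) holds.

In stage $m$, each pair of consecutive levels is crossed at most twice. Each level other than $h_i^m$ is visited at most twice. Counting the initial wait and the final ascent as well gives
$$B_i^\kappa\le2M-1,\qquad A_i^\kappa\le t_1+2M-1+\sum_{m<M}t_{m+1}\mathbf 1\{h_i^m=\kappa\}.$$
If $h_i^m=0$, then $d_i(P_m)\le1$. For $\kappa=0$, the last sum thus has expectation at most $2\Gamma$.

For $\kappa\ge1$, the event $h_i^m=\kappa$ requires $\kappa\le d_i(P_m)\le2\kappa+1$. Given such a depth $d$, the variable $\theta d$ has density at most $2/\kappa$. The expectation of the sum is then at most $\frac2\kappa(2\kappa+2)\Gamma\le8\Gamma$. Theorem 3 completes the proof. ∎

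Define the partition parameter
$$\Psi(\mathcal G,\delta)=\min\ \sup_{i\in\mathcal V,\,d\in\mathbb N}\ \frac1{d+1}\sum_{m\ge0}2^m\,\mathbb P\big(d_i(P_m)\le d\big).$$
The minimum is over random partitions $P_m$ whose blocks have latency diameter at most $2^m$. Only the scales $2^m<T$ contribute, since the others admit the trivial partition.

**Theorem 5.** For every connected $\mathcal G$ and all $\delta$,
$$\tfrac14\Psi\le\Pi\le16\Psi+2\lceil\log_2T\rceil+2.$$
If $\delta=\operatorname{dist}$, then $\Psi\ge\frac12\lceil\log_2D\rceil$, and hence $\frac14\Psi\le\Pi\le20\Psi+2$.

*Proof.* For the upper bound, apply Lemma 4 with the times $1,2,4,\dots,2^{\lceil\log_2T\rceil}$. Then $M=\lceil\log_2T\rceil+1$ and $\Gamma\le2\Psi$.

For the lower bound, draw $\tau$ from an optimal schedule. Let $Q_k$ consist of the connected components in $\mathcal G$ of $\{i:\tau_i[k]>0\}$ and of singletons for the other nodes. By (5), its blocks have latency diameter at most $k$.

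If $\tau_i[k]\ge d+2$, then by (4) the ball of radius $d+1$ around $i$ is active, and so $d_i(Q_k)>d$. Let $P_m=Q_k$, where $k$ is an independent uniform integer in $(2^{m-1},2^m]$. This interval contains at least $2^{m-1}$ integers. Therefore
$$\sum_m2^m\,\mathbb P(d_i(P_m)\le d)\le2\sum_k\mathbb P(\tau_i[k]\le d+1)\le2(d+2)\Phi,$$
which gives $\Psi\le4\Phi=4\Pi$.

Finally, let $\delta=\operatorname{dist}$ and take a shortest path with $D+1$ nodes. If $2^m<D$, then $P_m$ splits it into at least two runs of at most $2^m+1$ nodes. Each run contains a boundary node, so a fraction of at least $2^{-m-1}$ of the path has depth $0$. Averaging over the path and summing over these $m$ gives $\Psi\ge\frac12\lceil\log_2D\rceil$. ∎

Call $\mathcal G$ *$\beta$-decomposable* if for every integer $\Delta\ge1$ there is a random partition with two properties. Its blocks have diameter at most $\Delta$ in the metric $\operatorname{dist}$. Each ball of integer radius $s\ge1$ meets several blocks with probability at most $\beta s/\Delta$. It follows that
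$$\mathbb P(d_i(P)\le d)\le\beta(d+1)/\Delta. \tag{11}$$
Randomly shifted cubes give $\beta=2b^2$ for rectangular grids of dimension $b$. Graphs that exclude a fixed minor, in particular planar graphs, are $\beta$-decomposable with $\beta$ depending only on that minor [20], [21].

*Remark 2.* Let $\delta=\operatorname{dist}$. For bounded $\beta$, (11) and Theorem 5 give $\Pi=\Theta(\log D)$. On bounded-degree expanders, $D=O(\log n)$, and blocks of diameter at most $c\log n$ have at most $n/2$ nodes for a small $c>0$. A constant fraction of all nodes are then boundary nodes, so $\Pi=\Theta(D)$. The best controller thus improves exponentially on waiting in the first case, and only by a constant factor in the second.

With faster communication, Theorem 5 is no longer sharp. Theorem 3 still determines the leading term.

**Theorem 6.** Consider $\beta$-decomposable graphs with $\beta$ fixed and $D\to\infty$.

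1. If $\delta=\lceil\operatorname{dist}/r\rceil$ with integers $r\to\infty$ and $\log r=o(\log D)$, then $\Pi=(2+o(1))\dfrac{\log D}{\log r}$.
2. If $\delta=\lceil\operatorname{dist}^\eta\rceil$ with fixed $0<\eta<1$, then $\Pi=(2+o(1))\dfrac{\log\log D}{\log(1/\eta)}$.
3. If $\delta=\lceil\log_2(1+\operatorname{dist})\rceil$, then $\Pi=(2+o(1))\log^*D$.

The lower bounds hold on all connected graphs.

*Proof.* In each case, $\delta(j,i)\le t$ is equivalent to $\operatorname{dist}(i,j)\le R(t)$. The *reach* $R(t)\ge t$ equals $rt$, $\lfloor t^{1/\eta}\rfloor$ and $2^t-1$, respectively. Fix an integer $\alpha\ge1$.

*Upper bound.* Take integers $1\le t_1<\dots<t_{M'}$ with $t_{m+1}\le R(t_m)/\alpha$ and $R(t_{M'})\ge D$. Use (11) with $\Delta=R(t_m)$ in Lemma 4. Then $\Gamma\le\beta M'/\alpha$, and
$$\Pi\le t_1+(2+8\beta/\alpha)M'. \tag{12}$$

*Lower bound.* Put
$$s_1=1,\qquad s_{m+1}=13\alpha R(s_m), \tag{13}$$
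and write $R_m=R(s_m)$. Let $M$ be the number of indices with $2R_m+2\le D$. For $m\le M$, the *window* $I_m$ consists of $2\alpha(2R_m+3)$ consecutive times starting at $s_m$. It is followed by a *gap* of $2\alpha$ times. By (13), all windows and gaps are disjoint.

Fix a shortest path $\Lambda$ with $D+1$ nodes and an admissible field with finitely many pins. Suppose that $i\in\Lambda$ is active throughout $I_m$. By (5), its coalition contains no subsystem farther than $R_m$ from $i$. At every time in $I_m$, some node of $\Lambda$ within distance $R_m+1$ of $i$ is therefore pinned. Each pin serves at most $2R_m+3$ nodes $i$ in this way. So the number of nodes of $\Lambda$ that are active throughout $I_m$ is at most $1/(2\alpha)$ times the number of pins in $\Lambda\times I_m$.

Let $W_i$ be the number of windows that contain a pin of $i$. Let $G_i$ be the number of gaps throughout which $i$ is pinned. The preceding count gives
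$$\sum_{i\in\Lambda}(M-W_i+G_i)\le\frac1{2\alpha}\sum_{i\in\Lambda}A_i^0.$$
Pins in different windows lie in one run of consecutive pins only if the gaps between them are fully pinned. Hence $i$ has at least $W_i-G_i$ maximal runs. Every run has an exit, and every run but the first has an entry, so $B_i^0\ge2(W_i-G_i)-1$. Consequently,
$$\sum_{i\in\Lambda}\Big(B_i^0+\frac1\alpha A_i^0\Big)\ge(2M-1)(D+1).$$
Taking expectations under an optimal schedule yields
$$(1+1/\alpha)\,\Pi\ge2M-1. \tag{14}$$

*Counting the stages.* In case 1, take $t_m=\lfloor r/\alpha\rfloor^{m-1}$, and note that $s_m=(13\alpha r)^{m-1}$. Both $M$ and $M'$ are $(1+o(1))\log D/\log r$.

In the other cases, take $t_{m+1}=\lfloor R(t_m)/\alpha\rfloor$ with a large constant $t_1$. In case 2, both sequences satisfy a recursion $\log t_{m+1}=\eta^{-1}\log t_m+O(1)$, and their logarithms are $\Theta(\eta^{-m})$. Thus $M$ and $M'$ are $\log\log D/\log(1/\eta)+O(1)$.

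In case 3, choose an integer $c$ with $2^c\ge\alpha\max\{26,c+3\}$. Let $y_1=c+1$, $y_{m+1}=2^{y_m}$ and $t_1=2c+1$. Induction gives $s_m+c\le y_m\le t_m-c$. Thus $M\ge\log^*D-O(1)$ and $M'\le\log^*D+O(1)$.

Insert these counts in (12) and (14). Let $D\to\infty$, and then $\alpha\to\infty$. ∎

The factor $2$ has a direct meaning. At each scale, almost every subsystem must leave its initial state to avoid the cost of waiting, and must later return because its plan did not account for distant subsystems.

## IV. Example

The model in the proof of Theorem 3 is high-dimensional. We now show that the same orders of growth occur for a standard system.

Consider rigid bodies $i=0,\dots,n-1$ on a path, with attitudes $x_i\in SO(3)$ and
$$x_i[k+1]=x_i[k]\exp(\hat u_i[k]),\qquad\|u_i\|\le\pi/4,\qquad\angle(x_i^Tx_{i+1})\le\pi/2.$$
Here $\hat u$ is the skew-symmetric matrix of $u$, and $\angle$ is the rotation angle. The target is the identity, and the stage cost is $\angle(x_i)^2+\|u_i\|^2$. Assumption 1 holds, and only the initial attitudes are private.

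**Proposition 7.** Let the latencies have a nondecreasing integer reach $R(t)\ge t$. Let $s_m$ be given by (13) with $\alpha=1$, and let $M$ be the number of indices with $5(R(s_m)+6)\le n$. A controller that is $\rho$-competitive on this system has $\rho\ge M/1680$.

*Proof.* Divide the path into blocks of eight edges, and give each block an independent fair bit. Let $x_{0,i}$ be the rotation about the third axis by $\psi_i$, where $\psi_0=0$. Along a block, $\psi_i$ grows by $\pi/4$ per edge if the bit is $1$, and is constant otherwise. Each block makes a full turn or none, so its bit affects only the attitudes inside it.

Lift the attitudes to the unit quaternions $y_i[0]=\cos(\psi_i/2)+\mathbf k\sin(\psi_i/2)$, and continue the lifts in time along the inputs. One step moves a lift by a spherical distance of at most $\pi/8$.

*Centralized cost.* Move every lift along a great circle to $\mathbf j$ in four equal steps, and then to $1$ in four more. Neighboring lifts stay within $\pi/8$ of each other, and within $\pi/4$ under a delay of one step. This trajectory is delay-tolerant, so $J^*\le8n(\pi^2+\pi^2/16)\le84n$.

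*An invariant.* The coupled constraint forces the distance between neighboring lifts to be at most $\pi/4$ or at least $3\pi/4$. This distance changes by at most $\pi/4$ per step, so it stays at most $\pi/4$. Let $w_i[k]$ be the real part of $y_i[k]$. Call $(i,k)$ *far* if $|w_i[k]|<\frac12$. A far point costs more than $4$. Adjacent points that are not far have the same sign of $w$.

*Cost of one window.* Fix $m\le M$, and put $s=s_m$ and $\ell=R(s)+6$. Take a segment $S$ of $5\ell$ nodes. Let $S_1$ and $S_2$ be its first and last $\ell$ nodes, and put $Y_b=\sum_{i\in S_b}w_i[s]$ for $b=1,2$.

At least $16$ consecutive nodes between $S_1$ and $S_2$ are farther than $R(s)$ from both, and they contain a whole block. Flipping its bit changes no input of $S_1\cup S_2$ before time $s$. It preserves the lifts in $S_1$ and negates those in $S_2$. Hence $Y_1Y_2\le0$ with probability at least $\frac12$.

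On this event, $S\times[s,s+\ell)$ contains at least $\ell/4$ far points. Indeed, suppose it contains fewer. Then at some time in the window no node of $S$ is far, so all nodes that are never far in the window share one sign. These make up more than three quarters of each $S_b$. Since $\frac34\cdot\frac12>\frac14$, both $Y_1$ and $Y_2$ have that sign, a contradiction.

The segment thus incurs an expected cost of at least $\ell/2$ in this window. There are at least $n/(10\ell)$ disjoint segments, and the $M$ windows are disjoint. Therefore $\mathbb EJ\ge Mn/20$, while $J^*\le84n$ for all bits. ∎

The number $M$ has order $\log n$ for $\delta=\operatorname{dist}$. In the three cases of Theorem 6, it has order $\log n/\log r$, $\log\log n$ and $\log^*n$. The schedules of Lemma 4 are therefore optimal up to a constant factor for this single system.

## V. Conclusion

For undisturbed subsystems that can stop and reverse, we determined the exact worst-case loss that communication latencies cause under coupled state constraints, relative to the best delay-tolerant trajectory. The loss is the value of a scheduling problem on the network, and consistency constraints attain it without an initially feasible trajectory. This optimality holds in expectation and in the worst case. On a particular problem, updated references as in [4] may perform better, and they lead to much smaller local problems. Systems with drift or disturbances, deterministic controllers, and bounds on computation remain open.
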